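# Minimax Imitation of Stochastic Experts with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) uses reward-free interaction to reduce the number of expert demonstrations. Consider a tabular problem with $S$ states, $A$ actions, horizon $H$ and unknown transitions. If the expert is deterministic, the MB-TAIL algorithm of Xu, Li, Yu and Luo (2023) reaches imitation gap $\varepsilon$ with high probability from $\widetilde O(H^{3/2}S/\varepsilon)$ demonstrations and $\widetilde O(H^3S^2A/\varepsilon^2)$ episodes. We remove the determinism assumption and improve both bounds. For every Markov expert, our algorithm needs

$$\widetilde O\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{H^{3/2}\sqrt S+HS}{\varepsilon}\Big)\text{ demonstrations}\qquad\text{and}\qquad\widetilde O\Big(\frac{H^3S^2A}{\varepsilon}\Big)\text{ episodes}.$$

Here $\sigma^2\le H^2/4$ is the variance of the expert's cumulative advantage, which vanishes for deterministic experts and for optimal ones. The number of demonstrations does not depend on $A$, and the cost of the expert's randomness has no polynomial dependence on $S$. A matching lower bound shows that this expert sample complexity is minimax optimal up to logarithms, even when the transitions are known. The result is statistical: the algorithm does not run in polynomial time.

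## 1 Introduction

In imitation learning, a learner observes trajectories of an expert and must match the expert's value under a reward it never sees. Behavioral cloning (BC) copies the observed actions. Its errors compound over the horizon, and it needs order $H^2S/\varepsilon$ trajectories even from a deterministic expert (Rajaraman et al., 2020). AIL matches state-action distributions instead, which lets it use information about the dynamics.

When the dynamics must be learned, two resources matter. The *expert sample complexity* counts demonstrations, and the *interaction complexity* counts the learner's own episodes. Xu et al. (2023) showed that interaction lowers the first to $\widetilde O(H^{3/2}S/\varepsilon)$.

Their estimator relies on one observed action revealing the expert's entire behavior at a state. This fails as soon as the expert randomizes, even among equally good actions. The existing high-probability bounds for stochastic experts are much weaker. They multiply $1/\varepsilon^2$ by the size of the state-action space (Table 1).

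**Table 1.** High-probability guarantees with unknown transitions. Logarithms are omitted, and the bound of Foster et al. is specialized to tabular policies.

| | Expert | Expert sample complexity | Interaction complexity |
|---|---|---|---|
| BC (Rajaraman et al., 2020) | deterministic | $H^2S/\varepsilon$ | $0$ |
| MB-TAIL (Xu et al., 2023) | deterministic | $H^{3/2}S/\varepsilon$ | $H^3S^2A/\varepsilon^2$ |
| OAL (Shani et al., 2022) | stochastic | $H^3SA/\varepsilon^2$ | $H^4S^2A/\varepsilon^2$ |
| Log-loss BC (Foster et al., 2024) | stochastic | $\sigma^2HSA/\varepsilon^2+H^2SA/\varepsilon$ | $0$ |
| **CV-AIL (Theorem 1)** | stochastic | $\sigma^2/\varepsilon^2+(H^{3/2}\sqrt S+HS)/\varepsilon$ | $H^3S^2A/\varepsilon$ |
| **Lower bound (Theorem 2)** | stochastic | $\sigma^2/\varepsilon^2+(H^{3/2}\sqrt S+HS)/\varepsilon$ | unlimited |

**Contribution.** We determine the high-probability expert sample complexity of imitating a stochastic expert, up to logarithms. Our algorithm, control-variate AIL (CV-AIL), keeps the three stages of Xu et al.: explore, estimate and match. It differs in three ways.

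1. It reads the demonstrations as draws *without replacement* from pools of observed actions. The law of the next action at a frequently visited state is then known exactly, however large $A$ is.
2. It uses adaptive control variates to keep the estimated distribution close to one that some policy can attain. The estimate then needs to be accurate for only one reward.
3. Its output is close in Hellinger distance to a good reference policy. First-order model errors cancel, which gives the $1/\varepsilon$ interaction complexity.

## 2 Related Work

The closest work is Xu et al. (2023). It builds on Mimic-MD (Rajaraman et al., 2020), which has gap $O(H^{3/2}S/m)$ from $m$ demonstrations when the transitions are known and the expert is deterministic. The known lower bounds in that setting are $HS/m$ (Rajaraman et al., 2020) and $H^{3/2}/m$ (Rajaraman et al., 2021).

For stochastic experts, Rajaraman et al. (2020) bound the *expected* gap by $\widetilde O(H^2S/m)$. The gap can be negative, so this does not give a high-probability bound. Tiapkin et al. (2024) and Foster et al. (2024) analyze BC in terms of variance. We use the parameter $\sigma$ of the latter, who also prove a lower bound of order $\sigma/\sqrt m$. Li, Zhou and Zhang (2025) give second-order bounds for model-based AIL, in which the variance is multiplied by the metric entropy of the reward class. Recent work also treats regularized AIL (Zhou et al., 2026) and value-based imitation (Viano et al., 2026).

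Our exploration stage uses the $1/N$ bonuses of RF-Express (Ménard et al., 2021). Guarantees that are linear in $S$ at rate $1/\varepsilon^2$ are known for related exploration problems (Chen and Zhang, 2026). We do not optimize the dependence of the interaction complexity on $S$.

We also borrow several techniques:

- Martingale control variates are those of doubly robust evaluation (Jiang and Li, 2016).
- The weights that select them resemble those of online load balancing (Aspnes et al., 1997).
- Section 5.4 is a chaining argument with an offset, in the spirit of Liang et al. (2015).
- Subadditivity of the squared Hellinger distance is due to Daskalakis and Pan (2017).

## 3 Background

**Episodic Markov decision process.** An MDP has state space $\mathcal S$, action space $\mathcal A$, transitions $P_h$ and rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. We treat the initial distribution as a transition $P_0$ from a dummy state-action pair. A Markov policy $\pi$ has trajectory law $\mathbb P^\pi$ and visitation probabilities $d^\pi_h(s)$ and $d_h^\pi(s,a)$. Its value under a reward $w$ is $V^\pi_w=\langle d^\pi,w\rangle$, and $V^\pi=V^\pi_r$.

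**Imitation learning.** The learner receives $m$ independent trajectories of a Markov expert $\pi^E$, which need not be deterministic or optimal. It may also run $n$ episodes. It does not know $P$ and never observes rewards. The imitation gap of its output $\bar\pi$ is $V^{\pi^E}-V^{\bar\pi}$.

Write $d^E=d^{\pi^E}$ and $\mathrm{Adv}_h=Q_h^{\pi^E}-V_h^{\pi^E}$, and define

$$\sigma^2=\sum_{h=1}^H\mathbb E^{\pi^E}\big[\mathrm{Adv}_h(s_h,a_h)^2\big].$$

This is zero for deterministic experts. With $V^*$ the optimal value, Appendix A shows that

$$\sigma^2\le\min\{H^2/4,\;2H(V^*-V^{\pi^E})\}.\tag{1}$$

**Notation.** The symbols $C$ and $\lesssim$ stand for absolute constants. Let $L=\lceil\log_2(8SHm/\delta)\rceil$ and $\iota=\log(8SAHn/\delta)$. For a signed measure $\mu$, we write $\mu(\phi)$ for the integral of $\phi$. We put $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

We assume that $H$ is a power of two, by appending steps with a fixed state, a fixed expert action and no reward. We also assume that $m=128M$ for an integer $M\ge1$, by discarding data. Our bound is trivial for $m<128$.

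## 4 Warm-up: Accuracy and Feasibility

Suppose first that $P$ is known. The usual analysis of AIL bounds the $\ell_1$ error of an estimate $\widetilde d$ of $d^E$. For stochastic experts this error can be of order $H\sqrt{SA/m}$. The next lemma asks for less.

**Lemma 1.** *Let $\widetilde d$ be any vector, and let $\bar\pi$ minimize $\sum_{h,s,a}(\widetilde d_h(s,a)-d_h^\pi(s,a))_+$. Then*

$$V^{\pi^E}-V^{\bar\pi}\le\langle d^E-\widetilde d,r\rangle+\max_{0\le w\le1}\Big[\langle\widetilde d,w\rangle-\max_\pi V_w^\pi\Big].$$

The first term is an *estimation error* for a single reward. The second is a *feasibility error*. It involves all rewards, but only through the amount by which $\widetilde d$ exceeds the optimal value. When the expert is far from optimal for $w$, a large error in direction $w$ does no harm.

## 5 Main Results: Stochastic Experts with Unknown Transitions

We control the sources of error in turn. The proofs are in Appendix B.

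### 5.1 Controlling the Model Error

For $x=(h,s,a)$ with $0\le h<H$, let $N(x)$ and $N(x,s')$ be the current visit counts. For a large constant $C_1$, set

$$b(x)=\min\{1/(16H),\;C_1S\iota/N(x)\}.$$

Call $x$ *known* if $b(x)<1/(16H)$. Add an absorbing state $\dagger$ with one action, no reward and $b=0$. At a known $x$, define

$$\widehat P(s'|x)=\frac{N(x,s')+\iota}{N(x)+S\iota},\qquad P_\dagger(s'|x)=P(s'|x)\qquad(s'\in\mathcal S).$$

At every other $x$, both kernels move to $\dagger$. Write $\widehat{\mathbb P}^\pi$ and $\mathbb P_\dagger^\pi$ for the corresponding trajectory laws, and $\widehat d^\pi$ for visitation probabilities under $\widehat P$.

In each of the $n$ episodes, run a policy that maximizes $\widehat{\mathbb E}^\pi\sum_hb(h,s_h,a_h)$. Keep the model of the episode in which this maximum was smallest.

**Lemma 2.** *Let $\zeta=CHS^2A\iota^2/n$. With probability at least $1-\delta/4$, every policy satisfies*

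$$\chi^2(\mathbb P_\dagger^\pi\,\|\,\widehat{\mathbb P}^\pi)\le\zeta,\qquad\mathbb P_\dagger^\pi(s_H=\dagger)\le H\zeta.$$

### 5.2 Controlling the Expert's Randomness

Split the demonstrations into halves $\mathcal D_1$ and $\mathcal D_2$. Let $N_h(s)$ count the visits to $(h,s)$ in $\mathcal D_1$. For a large constant $C_2$, the *frequent* states at step $h$ are

$$F_h=\{s\in\mathcal S:N_h(s)\ge C_2L\}.$$

The other states of $\mathcal S$ are *rare*. The *pool* of a frequent state consists of the first $k=2\lfloor N_h(s)/8\rfloor$ actions taken there in $\mathcal D_2$.

The estimator processes the first $M$ trajectories $\tau_1,\dots,\tau_M$ of $\mathcal D_2$, one per round. For a frequent state, let $j_t$ be the smaller of $k/2$ and the number of its visits in $\tau_1,\dots,\tau_{t-1}$. Define

$$\pi_h^t(\cdot|s)=\begin{cases}\text{the empirical law of pool entries }j_t+1,\dots,k,&s\in F_h,\\ \pi_h^E(\cdot|s),&s\text{ rare}.\end{cases}$$

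Condition on the unordered pools and on the earlier trajectories. As long as no pool is more than half used, $\tau_t$ is then an exact rollout of $\pi^t$. The learner knows $\pi^t$ at every frequent state.

For the analysis, define the reference policy $\pi^\circ_h(\cdot|s)=\sum_t\alpha_t\pi^t_h(\cdot|s)$. The weights sum to one and satisfy $\alpha_t\propto\widehat d_h^{\pi^t}(s)$. They are uniform if all these probabilities vanish. Induction on $h$ gives

$$d^\circ:=\widehat d^{\pi^\circ}=\frac1M\sum_{t=1}^M\widehat d^{\pi^t}.$$

**Lemma 3.** *With probability at least $1-\delta/4$, the following hold.*

*(a) All pools can be filled. Together, $\tau_1,\dots,\tau_M$ visit each frequent state at most $k/2$ times and each rare state at most $CL$ times.*

*(b) $\sum_h\sum_{s\text{ rare}}d_h^{\pi^\circ}(s)\lesssim HSL/M$.*

*(c) $|V^{\pi^\circ}-V^{\pi^E}|\lesssim\sigma\sqrt{L/M}+HL/M$.*

### 5.3 Controlling the Estimation Error

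Obtain $\tau_t^\dagger$ by sending $\tau_t$ to $\dagger$ after its first triple that is not known.

View a trajectory as a word $s_1a_1\cdots s_Ha_H$. A proper prefix is *free* if it ends in a rare state. All other proper prefixes, including the empty one, are *chance* prefixes. At a chance prefix $y$, either $\widehat P$ or $\pi^t$ specifies a law $\kappa_t(\cdot|y)$ for the next symbol, and the learner knows this law.

A *completion* $\nu$ assigns an action distribution to each free prefix. In round $t$, let $\mu_y^\nu$ be the law of the full word obtained by continuing $y$ with $\kappa_t$ and $\nu$. The expert's own completion gives $\mu_t:=\mu_\emptyset^{\pi^E}=\widehat{\mathbb P}^{\pi^t}$.

A *test* is a sequence $c=(c_t)_{t\le M}$ of functions from words to $[-1,1]$. We identify a single function with the constant sequence.

**Algorithm 1 (control-variate estimator).** The input is a finite set $\mathcal C$ of tests. Start with weights $q_c=1/|\mathcal C|$. For $t=1,\dots,M$:

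1. At each chance prefix $y$ of $\tau_t^\dagger$, in order, put $v_{c,y}(\nu)=\operatorname{Var}_{z\sim\kappa_t(\cdot|y)}\mu^\nu_{yz}(c_t)$. Choose $\nu_y\in\arg\min_\nu\sum_cq_cv_{c,y}(\nu)$. Then multiply each $q_c$ by $1+v_{c,y}(\nu_y)/2$.
2. Multiply each $q_c$ by $1-c_t(\tau_t^\dagger)^2/2$.
3. With $y^+$ the prefix of $\tau_t^\dagger$ that follows $y$, form the signed measure
$$\widetilde\mu_t=\delta_{\tau_t^\dagger}-\sum_{y\text{ chance}}\big(\mu_{y^+}^{\nu_y}-\mu_y^{\nu_y}\big).$$

Return $\widetilde d_h(s,a)=\frac1M\sum_t\widetilde\mu_t(s_h=s,a_h=a)$.

Let $\mathrm{esc}(\tau)$ be the indicator that $\tau$ contains a rare state. A *window test* at step $h$ has the form $c_t(\tau)=\mathbb 1\{t\in J_{s_h}\}$. Here $J_s\subseteq[M]$ is a possibly empty interval for each $s\in\mathcal S\cup\{\dagger\}$.

Our set $\mathcal C$ consists of all window tests, their products with $\mathrm{esc}$, and the block tests of Section 5.4. It depends only on $\widehat P$ and $\mathcal D_1$, and $\log|\mathcal C|\lesssim SL$. Window tests take the place of arbitrary functions of the action, which is why $A$ does not appear.

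Define

$$\bar\mu(c)=\frac1M\sum_t\mu_t(c_t),\qquad\xi(c)=\frac1M\sum_t(\widetilde\mu_t-\mu_t)(c_t),\qquad\varepsilon_0=L^5\Big(\frac{HS}M+H^2\zeta\Big).$$

Let $r^F$ equal $r$ at frequent states and zero elsewhere.

**Lemma 4.** *Outside an event of probability $\delta/4$, the conclusions of Lemmas 2 and 3(a) imply the following.*

*(a) For all $c\in\mathcal C$ and $\eta\in(0,1]$, with $D=SL+M\zeta$,*
$$|\xi(c)|\le\eta\,\bar\mu(|c|)+\frac{CD}{\eta M}.$$

*(b) $|\langle\widetilde d-d^\circ,r^F\rangle|\lesssim LH^{3/2}\sqrt S/M+\varepsilon_0$.*

### 5.4 Controlling the Feasibility Error

Rewards inside a block of $\gamma$ steps change the optimal values by at most $\gamma$. To that accuracy, all action gaps in the block are determined by the $S$ values at its end. We use this fact at every dyadic scale.

Let $\mathcal V$ be the set of functions $\mathcal S\cup\{\dagger\}\to\{0,1/M,2/M,\dots,H\}$. By convention, $s_{H+1}=\dagger$. Halving $[H]$ repeatedly gives a binary tree of *blocks* $I=[h_0,h_1)$. For a block $I$ and $U\in\mathcal V$, put $U_{h_1}=U$, and for $h\in I$ define

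$$U_h(s)=\max_a\widehat P_hU_{h+1}(s,a),\qquad g_h=U_h(s_h)-\widehat P_hU_{h+1}(s_h,a_h),\qquad\theta_h=\mathbb 1\Big\{\sum_{j=h_0}^hg_j\ge12L|I|\Big\}.$$

Thus $g_h\ge0$, and $\theta_h$ is nondecreasing in $h$.

If $I$ has a parent $I'$, let primes denote the same objects for $I'$ and some $U'\in\mathcal V$. Put $Y_h=U_h-U'_h$, and let $T$ be the first $h\in I$ with $\theta_h\vee\theta'_h=1$. Define

$$\Gamma_I=\mathbb 1\{T\text{ exists}\}\big(Y_T(s_T)-Y_{h_1}(s_{h_1})\big)+\sum_{h\in I}\big[g'_h\theta_h(1-\theta'_h)-g_h\theta'_h(1-\theta_h)\big].\tag{2}$$

The *block tests* are those of the following functions that are bounded by one in absolute value:

- $\Gamma_I/(26L|I|)$, for each non-root block $I$ and all $U,U'\in\mathcal V$;
- for each leaf $I=\{h\}$ and all $U,U''\in\mathcal V$, the function $\theta_h$ and the function
$$\mathbb 1\{s_h\notin F_h\}\,\frac{U''(s_h)-\widehat P_hU(s_h,a_h)-(g_h-1)\theta_h}{14L}.$$

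The matching objective is

$$\Phi(\pi)=\sum_h\sum_{s\in F_h}\sum_a\big(\widetilde d_h(s,a)-\widehat d_h^\pi(s,a)\big)_+.$$

**Lemma 5.** *If the conclusion of Lemma 4(a) holds, then $\min_\pi\Phi(\pi)\lesssim\varepsilon_0$.*

### 5.5 CV-AIL: The Complete Algorithm

**Algorithm 2 (CV-AIL).**

1. Explore for $n$ episodes to obtain $\widehat P$.
2. Form the pools. If some pool cannot be filled, return any policy.
3. Compute $\widetilde d$ with Algorithm 1.
4. Return a Markov policy $\bar\pi$ that minimizes $\Phi$.

Transferring the value of one policy from the model to the environment would cost $H\sqrt\zeta$. We only need the difference between two nearby policies, and this costs less.

**Lemma 6.** *If the conclusions of Lemmas 2–4 hold, then*

$$V_{r^F}^{\pi^\circ}-V_{r^F}^{\bar\pi}\le\langle d^\circ-\widehat d^{\bar\pi},r^F\rangle+CL\varepsilon_0.$$

**Theorem 1.** *Fix an MDP, a Markov expert and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of CV-AIL satisfies*

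$$V^{\pi^E}-V^{\bar\pi}\lesssim\sigma\sqrt{\frac Lm}+L\frac{H^{3/2}\sqrt S}m+L^6\frac{HS}m+L^6\iota^2\frac{H^3S^2A}n.$$

*In particular, for any $\varepsilon\in(0,H]$, a gap of at most $\varepsilon$ is attained with*

$$m=\widetilde O\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{H^{3/2}\sqrt S+HS}\varepsilon\Big),\qquad n=\widetilde O\Big(\frac{H^3S^2A}\varepsilon\Big).$$

*The algorithm does not need to know $\sigma$.*

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $H\ge2$, $m\ge HS$ and $0\le\sigma_0\le(H-1)/2$. For every learner, even one that knows the transitions, there is an instance with $\sigma\le\sigma_0$ on which, with probability at least $1/30$,*

$$V^{\pi^E}-V^{\bar\pi}\gtrsim\frac{\sigma_0}{\sqrt m}+\frac{H^{3/2}\sqrt S+HS}m.$$

A learner can always ignore data, so for $m<HS$ the same statement holds with a constant on the right. The expert sample complexity in Theorem 1 is therefore optimal up to logarithms whenever $\varepsilon$ and $\delta$ are below absolute constants.

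**Remark 1.** For arbitrary experts, Theorem 1 removes a factor $HSA$ from the variance term of log-loss BC. By (1), that term is dominated by the others whenever the expert is $O(S\varepsilon)$-optimal. For deterministic experts, the theorem improves Theorem 1 of Xu et al. (2023) by a factor $\min\{\sqrt S,\sqrt H\}$ in demonstrations and $1/\varepsilon$ in interactions, up to logarithms. Their optimality claim concerns the dependence on $H$ and $\varepsilon$, and is consistent with ours.

**Remark 2.** As in the statement of Xu et al., the unknown reward is fixed before the data are drawn. Their proof covers all rewards simultaneously, and ours does not. MB-TAIL also runs in polynomial time, whereas Algorithm 1 maintains exponentially many weights.

## 6 CV-AIL with State Abstraction

The extension of Xu et al. to state abstractions also carries over. Let $\phi_h:\mathcal S\to\mathcal Z$ be known maps. Suppose that any two states with the same image under $\phi_h$ have the same rewards, the same expert action distribution, and the same law of $\phi_{h+1}(s_{h+1})$ under each action.

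**Corollary 1.** *Run CV-AIL on the abstracted trajectories, and lift its policies through $\phi$. Then Theorem 1 holds with $|\mathcal Z|$ in place of $S$.*

## 7 Conclusion

Randomness in the expert adds $\sigma^2/\varepsilon^2$ to the number of demonstrations and, up to logarithms, nothing else. The optimal number is attainable with unknown transitions, using a number of episodes of order $1/\varepsilon$. We leave open whether a polynomial-time algorithm attains this rate for stochastic experts, and how few episodes suffice.

## References

- Aspnes, Azar, Fiat, Plotkin and Waarts (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *JACM*.
- Chen and Zhang (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
- Daskalakis and Pan (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*.
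- Foster, Block and Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Jiang and Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Li, Zhou and Zhang (2025). Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487.
- Liang, Rakhlin and Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent and Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Rajaraman, Yang, Jiao and Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- Rajaraman, Han, Yang, Ramchandran and Jiao (2021). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
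- Shani, Zahavy and Mannor (2022). Online apprenticeship learning. *AAAI*.
- Tiapkin et al. (2024). Demonstration-regularized RL. *ICLR*.
- Viano, Moulin, Huang, Cevher, Amortila and Foster (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
- Xu, Li, Yu and Luo (2023). Provably efficient adversarial imitation learning with unknown transitions. *UAI*.
- Zhou, Li, Braverman and Zhang (2026). Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698.

## A Proofs for Sections 3 and 4

**Proof of (1).** For any reward, the advantages are the increments of the Doob martingale of the return at the action steps. So $\sigma^2$ is at most the variance of the return, which is at most $H^2/4$.

Next let $G_h=V_h^*-Q_h^*\ge0$. Under the reward $-G$, the expert's action value is $Q_h^{\pi^E}-V_h^*$, so its advantages are unchanged. Therefore

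$$\sigma^2\le\mathbb E^{\pi^E}\Big(\sum_hG_h\Big)^2\le2\sum_h\mathbb E^{\pi^E}\big[G_h\,(V_h^*-Q_h^{\pi^E})\big]\le2H(V^*-V^{\pi^E}).\qquad\blacksquare$$

**Proof of Lemma 1.** The objective equals $\max_{0\le w\le1}\langle\widetilde d-d^\pi,w\rangle$, so its minimum bounds $\langle\widetilde d-d^{\bar\pi},r\rangle$. The set of vectors $d^\pi$ is convex and compact. By the minimax theorem, this minimum is the second term in the lemma. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 2

**One transition.** Apply Bernstein's inequality to the first $N$ transitions from $x$, and take a union bound over $x$, $s'$ and $N\le n$. With probability at least $1-\delta/8$, at all times,

$$|N(x,s')-NP(s'|x)|\lesssim\sqrt{NP(s'|x)\iota}+\iota,\qquad N=N(x).$$

This implies $NP(s'|x)\lesssim N(x,s')+\iota$. A known $x$ has $N\ge S\iota$, so

$$\chi^2\big(P(\cdot|x)\|\widehat P(\cdot|x)\big)=\sum_{s'}\frac{\big(N(x,s')-NP(s'|x)+\iota-S\iota P(s'|x)\big)^2}{(N+S\iota)(N(x,s')+\iota)}\lesssim\frac{S\iota}N.$$

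For large $C_1$, it follows that $\chi^2(P_\dagger(\cdot|x)\|\widehat P(\cdot|x))\le b(x)$ for every $x$.

**One trajectory.** Fix an episode and a policy. Put $B=\sum_hb(h,s_h,a_h)\le1/16$. Let $\Lambda_h$ be the likelihood ratio of $P_\dagger$ to $\widehat P$ up to $s_h$. It is a martingale under $\widehat P$. Put $\Lambda=\Lambda_H$ and $\chi^2=\widehat{\mathbb E}(\Lambda-1)^2$. Orthogonality of the increments, Jensen's inequality and $\Lambda^2\le2+2(\Lambda-1)^2$ give

$$\chi^2\le\sum_h\widehat{\mathbb E}[\Lambda_h^2\,b(h,s_h,a_h)]\le\widehat{\mathbb E}[\Lambda^2B]\le2\widehat{\mathbb E}B+\chi^2/8.$$

Hence

$$\chi^2\le4\widehat{\mathbb E}B,\qquad|\mathbb E_\dagger B-\widehat{\mathbb E}B|\le\sqrt{\chi^2\,\widehat{\mathbb E}B^2}\le\tfrac12\widehat{\mathbb E}B.\tag{3}$$

**All episodes.** Let $u_i$ be the maximum computed in episode $i$, and let $B_i$ be the bonus sum actually collected. Absorption at $\dagger$ can only decrease the bonus sum. So (3) gives $u_i\le2\mathbb E[B_i\mid\text{past}]$.

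Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta/8$,

$$\sum_i\mathbb E[B_i\mid\text{past}]\le2\sum_iB_i+2\log(8/\delta).$$

Each triple is visited at most once per episode, so $\sum_iB_i\le HSA\,(1+C_1S\iota(1+\log n))$. Thus $u=\min_iu_i\le\zeta/24$ for a suitable constant in $\zeta$.

For the selected model, (3) gives $\chi^2\le4u$ and $\mathbb E_\dagger B\le3u/2$ for every policy. Reaching $\dagger$ forces $B\ge1/(16H)$, so it has probability at most $24Hu$. ∎

### B.2 Proof of Lemma 3

Condition on the exploration data. Generate $\mathcal D_2$ by attaching to each $(h,s)$ an independent i.i.d. sequence $a_{h,s,1},a_{h,s,2},\dots$ from $\pi_h^E(\cdot|s)$. The $i$-th visit to $(h,s)$ uses the $i$-th entry. In the analysis, a pool is the first $k$ entries, whether or not they are observed. This agrees with the algorithm whenever (a) holds.

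**Part (a).** By Chernoff's bound with $C_2$ large, with probability at least $1-\delta/12$,

$$32Md_h^E(s)\le N_h(s)\le128Md_h^E(s)\quad(s\in F_h),\qquad Md_h^E(s)\le C_2L\quad(s\text{ rare}).$$

Fix such a $\mathcal D_1$. At a frequent state, $N_h(s)/8\le k\le N_h(s)/4$, and so

$$4Md_h^E(s)\le k\le32Md_h^E(s),\qquad Md_h^E(s)\ge C_2L/128.\tag{4}$$

The expected number of visits is $64Md_h^E(s)$ in $\mathcal D_2$, and $Md_h^E(s)$ in its first $M$ trajectories. A second application of Chernoff's bound proves (a), except with probability $\delta/12$.

**Parts (b) and (c).** Let $\mathcal G_h$ be generated by the action sequences of steps before $h$ and by all trajectories of $\mathcal D_2$ up to $s_h$. The sequences of step $h$ are independent of $\mathcal G_h$. The quantities $j_t$, $\alpha_t$ and $d_h^{\pi^\circ}(s)$ at step $h$ are $\mathcal G_h$-measurable. Thus, at a frequent state,

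$$\pi_h^\circ(\cdot|s)=\sum_{i\le k}\omega_{h,s,i}\,\delta_{a_{h,s,i}},$$

where the weights are $\mathcal G_h$-measurable, sum to one, and lie in $[0,2/k]$.

For a fixed reward $f$, let $\mathrm{Adv}^f$ and $\sigma_f$ be the expert's advantage and variance parameter. Since $\pi^\circ=\pi^E$ at rare states, the performance difference identity reads

$$V_f^{\pi^\circ}-V_f^{\pi^E}=\sum_h\sum_{s\in F_h}\sum_id_h^{\pi^\circ}(s)\,\omega_{h,s,i}\,\mathrm{Adv}_h^f(s,a_{h,s,i}).$$

Let $X_f$ be this sum with $d_h^{\pi^\circ}(s)$ replaced by $\min\{d_h^{\pi^\circ}(s),2d_h^E(s)\}$. Revealing the entries one at a time, in order of $h$, shows that $X_f$ is a martingale sum. By (4), its coefficients are at most $1/M$, and its predictable variance is at most $2\sigma_f^2/M$.

We use the following form of Freedman's (1975) inequality. A martingale sum with increments bounded by $b$ and predictable variance at most $v$ is $O(\sqrt{vu}+bu)$ in absolute value with probability at least $1-2e^{-u}$. Hence, with probability at least $1-\delta/12$,

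$$|X_f|\lesssim\sigma_f\sqrt{L/M}+\|\mathrm{Adv}^f\|_\infty L/M\tag{5}$$

for $f=r$ and for the indicator of each pair $(h,s)$. The constant does not depend on $C_2$.

For the indicator of $(h,s)$, we have $\sigma_f^2\le d_h^E(s)$ and $|\mathrm{Adv}^f|\le1$. Thus $|X_f|\le d_h^E(s)/2+CL/M$. By (4), this is at most $d_h^E(s)$ at frequent states. Moreover, $\mathrm{Adv}^f$ vanishes from step $h$ onward. Induction on $h$ therefore gives $d_h^{\pi^\circ}(s)\le2d_h^E(s)$ at every frequent state.

The truncation is thus never active, and $X_f=V_f^{\pi^\circ}-V_f^{\pi^E}$. Applying (5) to rare states gives (b), and applying it to $r$ gives (c). ∎

### B.3 Proof of Lemma 4

**Step 1: functions that are estimated exactly.** Suppose that $u(y)=\mu_y^\nu(\phi)$ does not depend on $\nu$, for every prefix $y$. Then $u(ya)=u(y)$ at each free prefix, because $\nu$ may choose $a$ there. The sum defining $\widetilde\mu_t(\phi)$ telescopes, and

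$$\widetilde\mu_t(\phi)=\mu_t(\phi).\tag{6}$$

This applies to constants, and to functions that vanish whenever $\mathrm{esc}=1$.

It also applies to *innovations*. An innovation equals $\psi(z)$ on words beginning with $yz$ and zero on words not beginning with $y$. Here $y$ is a fixed chance prefix, and $\psi$ has mean zero under $\kappa_t(\cdot|y)$. For an innovation, both sides of (6) are zero.

**Step 2: functions of the action.** Take $\varphi:F_h\times\mathcal A\to[0,1]$, extended by zero, and put

$$\widehat\varphi_t(\tau)=\sum_a\pi_h^t(a|s_h)\varphi(s_h,a).$$

We claim that $\widehat\varphi/2$ is a convex combination of window tests. At a frequent state $s$,

$$\frac12\sum_a\pi_h^t(a|s)\varphi(s,a)=\frac1k\sum_{i=1}^k\varphi(s,a_{h,s,i})\,\frac{k\,\mathbb 1\{j_t<i\}}{2(k-j_t)}.$$

As a function of $t$, each summand lies in $[0,1]$ and is nondecreasing until it drops permanently to zero. Its superlevel sets are intervals, so it is a mixture of indicators of intervals. Choosing the intervals independently for different states proves the claim.

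The difference $\varphi(s_h,a_h)-\widehat\varphi_t$ is a sum of innovations. Hence

$$\xi(\widehat\varphi)=\langle\widetilde d_h-d_h^\circ,\varphi\rangle,\qquad\bar\mu(\widehat\varphi)=\langle d_h^\circ,\varphi\rangle.\tag{7}$$

**Step 3: concentration under the true dynamics.** Condition on $\mathcal D_1$ and on exploration data satisfying Lemma 2. Let $\mathcal F_t$ be generated by the unordered pools and $\tau_1,\dots,\tau_t$. Call round $t$ *regular* if the earlier trajectories have used at most half of each pool. Both this event and $\pi^t$ are $\mathcal F_{t-1}$-measurable.

Given $\mathcal F_{t-1}$, the unread entries of the pools are in independent, uniformly random orders. A trajectory reads each pool at most once. So in a regular round, $\tau_t^\dagger$ has conditional law $\mathbb P_\dagger^{\pi^t}$.

Let $Z_t\ge0$ be a function of a word, determined by $\mathcal F_{t-1}$, with $\mu_t(Z_t)\le1$. In a regular round, Cauchy–Schwarz and Lemma 2 give

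$$\mathbb E\big[Z_t(\tau_t^\dagger)^{1/2}\mid\mathcal F_{t-1}\big]=\mu_t(\Lambda Z_t^{1/2})\le\sqrt{1+\zeta}.$$

Replace $Z_t$ by one in irregular rounds and apply Markov's inequality to the product. Outside an event of probability $e^{-u}$, if all rounds are regular, then

$$\sum_t\log Z_t(\tau_t^\dagger)\le2u+M\zeta.\tag{8}$$

Under Lemma 3(a), all rounds are regular. Below we take $u=CSL$ for union bounds over $\mathcal C$, and $u=CL$ otherwise. The total failure probability is then at most $\delta/4$.

**Step 4: the variance of the control variates.** For any test $c$, put $W(c)=\sum_t\sum_yv_{c,y}(\nu_y)$, with the completions chosen by the algorithm. This is a convex function of $c$.

Consider round $t$ with a word drawn from $\mu_t$. Put $u_c(y)=\mu_y^{\pi^E}(c_t)$, and follow the potential $\sum_cq_c(2-u_c(y)^2)$ along the word. At a free prefix its expectation does not increase, by Jensen's inequality. At a chance prefix, write $v_c=v_{c,y}(\nu_y)$ and $v_c^E=v_{c,y}(\pi^E)$. The expected next value is

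$$\sum_cq_c(1+v_c/2)(2-u_c^2-v_c^E)\le\sum_cq_c(2-u_c^2)+\sum_cq_c(v_c-v_c^E).$$

The last sum is nonpositive by the choice of $\nu_y$.

The potential starts at no more than twice the old total weight, and it ends at exactly twice the new total weight. So (8) applies to the ratio of the new total to the old one. Since the initial total is one, the final total is at most $e^{CL+M\zeta}$.

On $[0,1]$ we have $\log(1+v/2)\ge v/3$ and $\log(1-v/2)\ge-v$. Bounding each final weight by the total gives

$$W(c)\le3\sum_tc_t(\tau_t^\dagger)^2+CD\qquad(c\in\mathcal C).\tag{9}$$

Since $e^v\le1+2v$ on $[0,1]$, we may also apply (8) to $Z_t=\exp(c_t^2-2\mu_t(c_t^2))$. Together with (9), this yields

$$W(c)\le6M\bar\mu(c^2)+CD\qquad(c\in\mathcal C).\tag{10}$$

**Step 5: part (a).** Let $c$ be any test with $c_t$ determined by $\mathcal F_{t-1}$, and let $|\lambda|\le1/2$. Because $e^v\le1+v+v^2$ for $|v|\le1$, both

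$$\exp\big(\lambda(c_t-\mu_t(c_t))-\lambda^2\mu_t(c_t^2)\big)\quad\text{and}\quad\exp\Big(\sum_y\big[-\lambda(\mu_{y^+}^{\nu_y}-\mu_y^{\nu_y})(c_t)-\lambda^2v_{c,y}(\nu_y)\big]\Big)$$

have $\mu_t$-mean at most one. Apply (8) to each, with both signs of $\lambda$. For fixed $c$ and $\lambda\in(0,1/2]$, except with probability $4e^{-u}$,

$$M|\xi(c)|\le\lambda\big(M\bar\mu(c^2)+W(c)\big)+\frac{4u+2M\zeta}\lambda.\tag{11}$$

Take a union bound over $c\in\mathcal C$ and $\lambda\in\{2^{-1},\dots,2^{-L-4}\}$. For $\eta\ge2^{-L}$, choose such a $\lambda$ in $(\eta/14,\eta/7]$. Then (10), (11) and $c^2\le|c|$ give (a). For smaller $\eta$, part (a) follows from the deterministic bound $|\xi(c)|\le4H+2\le2^L/M$.

**Step 6: part (b).** Apply (8) to $Z_t=\exp(\mu_t(\mathrm{esc})/2-\mathrm{esc})$. With Lemma 3(a), this gives

$$M\bar\mu(\mathrm{esc})\lesssim K:=HSL+M\zeta.$$

Fix $h$, take $\varphi=r_h^F$, and let $c=\mathrm{esc}\cdot\widehat\varphi$. By (6) and (7), $\xi(c)=\langle\widetilde d_h-d_h^\circ,r_h^F\rangle$.

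By Step 2, $c/2$ is a convex combination of tests in $\mathcal C$ that lie between $0$ and $\mathrm{esc}$. Convexity of $W$ and (10) give $M\bar\mu(c^2)+W(c)\lesssim K$.

Now use (11) for these $H$ tests only, with $u=CL$ and $\lambda=\frac12\sqrt{(L+M\zeta)/K}$. Summing over $h$,

$$|\langle\widetilde d-d^\circ,r^F\rangle|\lesssim\frac HM\sqrt{(L+M\zeta)K}\lesssim\frac{LH^{3/2}\sqrt S}M+\sqrt{\frac{HSL}M\,H^2\zeta}+H\zeta.$$

The last two terms are $O(\varepsilon_0)$. ∎

**A consequence.** Window tests are nonnegative, so Lemma 4(a) extends to their convex hull. By Step 2 and (7), for all $h$, all $\eta\in(0,1]$ and all $\varphi:F_h\times\mathcal A\to[0,1]$,

$$|\langle\widetilde d_h-d_h^\circ,\varphi\rangle|\le\eta\langle d_h^\circ,\varphi\rangle+\frac{CD}{\eta M}.\tag{12}$$

The same holds for $\varphi=\mathbb 1\{s\notin F_h\}$, which is itself a window test.

### B.4 Proof of Lemma 5

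Let $w\in[0,1]$ be any reward supported on the frequent states. By the minimax argument of Lemma 1, it suffices to show that

$$\langle\widetilde d,w\rangle\le\max_\pi\langle\widehat d^\pi,w\rangle+C\varepsilon_0.\tag{13}$$

**Step 1: action gaps.** Put $V_{H+1}=0$. Let $V_h(s)$ be $\max_a(w_h+\widehat P_hV_{h+1})(s,a)$, rounded up to a multiple of $1/M$. Then $V_h\in\mathcal V$, and $\widehat P_0V_1\le\max_\pi\langle\widehat d^\pi,w\rangle+H/M$. Define

$$G_h=V_h(s_h)-w_h(s_h,a_h)-\widehat P_hV_{h+1}(s_h,a_h)\ge0,\qquad\Delta_I=\bar\mu\Big(\sum_{h\in I}G_h\Big),\qquad\Delta=\Delta_{[H]}.$$

The sum $\sum_h(G_h+w_h)$ equals $\widehat P_0V_1$ plus innovations. By (6),

$$\langle\widetilde d,w\rangle=\widehat P_0V_1-\Delta-\xi\Big(\sum_hG_h\Big).\tag{14}$$

From now on, give each block $I=[h_0,h_1)$ the terminal function $U=V_{h_1}$. Since $0\le V_h-\max_a\widehat P_hV_{h+1}\le2$, backward induction gives

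$$0\le V_h-U_h\le2(h_1-h).\tag{15}$$

**Step 2: the probability of crossing the threshold.** We claim that every block satisfies

$$\bar\mu(\theta_{h_1-1})\le2^{-L}+\Delta_I/|I|.\tag{16}$$

It is enough to prove this under each $\mu_t$ and then average. Put $\gamma=|I|$ and $X_h=V_h-U_h\in[0,2\gamma]$. Then

$$g_h-G_h=w_h+\widehat P_hX_{h+1}-X_h.\tag{17}$$

Cut $I$ into consecutive segments, closing a segment as soon as its sum of $g_h$ reaches $6\gamma$. Let $I_i$ be the $i$-th segment, which may be empty or unclosed. Let $p_i$ be the probability that at least $i$ segments close, with $p_0=1$.

The event $h\in I_i$ is determined before step $h$. In expectation, we may therefore replace $\widehat P_hX_{h+1}$ by $X_{h+1}(s_{h+1})$ when summing (17) over $I_i$. The resulting sum telescopes and is at most $3\gamma$. It is empty unless $i-1$ segments have closed. Thus

$$6\gamma p_i\le\mathbb E\sum_{h\in I_i}g_h\le3\gamma p_{i-1}+\mathbb E\sum_{h\in I_i}G_h,\qquad\text{so}\qquad p_L\le2^{-L}+\frac{\mathbb E\sum_{h\in I}G_h}{6\gamma}.$$

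Suppose that $\sum_{h\in I}g_h\ge12L\gamma$. If every $g_h<6\gamma$, then each segment has sum below $12\gamma$, and at least $L$ segments close. Otherwise, (17) gives $G_h\ge3\gamma$ for some $h$. By Markov's inequality, this has probability at most $\mathbb E\sum_{h\in I}G_h/(3\gamma)$. This proves (16).

**Step 3: decomposition over scales.** For a non-root block $I$, checking the four values of $(\theta_h,\theta'_h)$ gives

$$g_h\theta_h-g'_h\theta'_h=(g_h-g'_h)(\theta_h\vee\theta'_h)+g'_h\theta_h(1-\theta'_h)-g_h\theta'_h(1-\theta_h).$$

Here $g_h-g'_h=Y_h-\widehat P_hY_{h+1}$, and $\theta_h\vee\theta'_h$ is nondecreasing. Comparing with (2),

$$\sum_{h\in I}(g_h\theta_h-g'_h\theta'_h)=\Gamma_I+\sum_{h\in I}(\theta_h\vee\theta'_h)\big(Y_{h+1}(s_{h+1})-\widehat P_hY_{h+1}(s_h,a_h)\big).\tag{18}$$

The last sum consists of innovations.

Applying (15) to the parent gives $0\le Y_{h_1}\le2|I|$. The same bound then holds on all of $I$ by backward induction. The two nonnegative sums in (2) stop before their thresholds are crossed, so they are at most $24L|I|$ and $12L|I|$. They have opposite signs, so $|\Gamma_I|\le26L|I|$, and the normalized $\Gamma_I$ belongs to $\mathcal C$.

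Furthermore, $\Gamma_I=0$ unless $I$ or $I'$ crosses its threshold. By (16),

$$\bar\mu(|\Gamma_I|)\lesssim L\big(\Delta_I+\Delta_{I'}+|I|2^{-L}\big).\tag{19}$$

For a leaf $\{h\}$, put $\varrho_h=G_h-(g_h-1)\theta_h$. This is a function of $(s_h,a_h)$. By (15), it lies in $[0,12L+2]$ when $\theta_h=0$, and in $[0,3]$ when $\theta_h=1$. Also $\varrho_h\le G_h$.

Its restriction to frequent states, divided by $14L$, is covered by (12). Its restriction to the other states, divided by $14L$, is the block test with $U''=V_h$, because $w_h$ vanishes there.

At the root, $U=0$ and hence $g=0$. Summing (18) over all non-root blocks therefore telescopes along the tree. With $\theta_h$ now denoting the leaf indicators, we get

$$\sum_hG_h=\sum_h\varrho_h-\sum_h\theta_h+\sum_I\Gamma_I+\text{innovations}.$$

**Step 4: summation.** Apply Lemma 4(a) or (12) to each term. The tree has at most $L$ levels, and each level partitions $[H]$. By (16), (19) and $0\le\varrho_h\le G_h$,

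$$\Big|\xi\Big(\sum_hG_h\Big)\Big|\le C\eta L^2(\Delta+H2^{-L})+\frac{CL^2HD}{\eta M}.$$

Choose $\eta=1/(CL^2)$. The right side is then at most $\Delta+O(L^4HD/M)\le\Delta+O(\varepsilon_0)$. In (14), this $\Delta$ cancels the term $-\Delta$, which proves (13). ∎

### B.5 Proof of Lemma 6

**Step 1: the marginals are close.** Put $p=d^\circ$ and $\bar p=\widehat d^{\bar\pi}$. At each step, keep the pairs in $F_h\times\mathcal A$ as separate cells, and merge all other pairs into one cell $*$.

By Lemma 2, every event $\mathcal E$ satisfies $|\mathbb P_\dagger^\pi(\mathcal E)-\widehat{\mathbb P}^\pi(\mathcal E)|\le(\zeta\,\widehat{\mathbb P}^\pi(\mathcal E))^{1/2}$. Hence $\widehat{\mathbb P}^\pi(\mathcal E)\le2\mathbb P_\dagger^\pi(\mathcal E)+\zeta$. With Lemma 3(b) and the bound on reaching $\dagger$, this gives

$$\sum_hp_h(*)\lesssim HSL/M+H^2\zeta\lesssim\varepsilon_0.$$

By (12), also $\sum_h|\widetilde d_h(*)|\lesssim\varepsilon_0$. Both $\widetilde d_h$ and $\bar p_h$ have total mass one. So, summing over all steps and cells, Lemma 5 yields

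$$\sum|\widetilde d-\bar p|=2\sum(\widetilde d-\bar p)_+\lesssim\varepsilon_0.$$

Next apply (12) to the cell $*$, to the frequent pairs where $\widetilde d_h>(1+\eta)p_h$, and to those where $\widetilde d_h<(1-\eta)p_h$. Combining the result with the last display gives

$$\sum\big(|\bar p-p|-\eta p\big)_+\le\min\{2H,\;C\varepsilon_0/\eta\}\qquad(0<\eta\le1).$$

For any numbers $p,\bar p\ge0$,

$$\int_0^1(|\bar p-p|-\eta p)_+\,d\eta\ge\tfrac12\min\Big\{\frac{(\bar p-p)^2}p,\;|\bar p-p|\Big\}\ge\tfrac12(\sqrt p-\sqrt{\bar p})^2,$$

where the fraction is read as $+\infty$ if $p=0$. Integrating over $\eta$, and splitting the integral at $1/M$, gives $\sum(\sqrt p-\sqrt{\bar p})^2\lesssim L\varepsilon_0$.

Splitting the cell $*$ back into pairs adds at most

$$p_h(*)+\bar p_h(*)\le3p_h(*)+2\big(\sqrt{p_h(*)}-\sqrt{\bar p_h(*)}\big)^2.$$

Thus $\sum_h\mathsf H^2(p_h,\bar p_h)\lesssim L\varepsilon_0$.

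**Step 2: the trajectory laws are close.** The affinity of two laws is $\sum\sqrt{p\bar p}=1-\mathsf H^2/2$. Consider the laws of prefixes under $\widehat{\mathbb P}^{\pi^\circ}$ and $\widehat{\mathbb P}^{\bar\pi}$. Appending a state leaves their affinity unchanged. By Cauchy–Schwarz over the prefixes that end in $s$, appending $a_h$ lowers it by at most

$$\sum_s\sqrt{p_h(s)\bar p_h(s)}\Big(1-\sum_a\sqrt{\pi_h^\circ(a|s)\bar\pi_h(a|s)}\Big)\le\tfrac12\mathsf H^2(p_h,\bar p_h).$$

Therefore $\beta:=\mathsf H^2(\widehat{\mathbb P}^{\pi^\circ},\widehat{\mathbb P}^{\bar\pi})\lesssim L\varepsilon_0$.

**Step 3: the model errors cancel.** Let $R\in[0,H]$ be the return under $r^F$. Coupling $P$ with $P_\dagger$ and using Lemma 2,

$$V_{r^F}^{\pi^\circ}-V_{r^F}^{\bar\pi}\le(\mathbb P_\dagger^{\pi^\circ}-\mathbb P_\dagger^{\bar\pi})(R)+H^2\zeta.$$

The likelihood ratio $\Lambda$ is the same function for both policies. So the first term on the right equals

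$$\langle d^\circ-\widehat d^{\bar\pi},r^F\rangle+(\widehat{\mathbb P}^{\pi^\circ}-\widehat{\mathbb P}^{\bar\pi})\big((\Lambda-1)R\big).$$

Factor the difference of the two laws as a difference of squares. By Cauchy–Schwarz and Lemma 2, the last term is at most

$$H\sqrt\beta\,\Big(2(\widehat{\mathbb P}^{\pi^\circ}+\widehat{\mathbb P}^{\bar\pi})\big((\Lambda-1)^2\big)\Big)^{1/2}\le2H\sqrt{\beta\zeta}\le\beta+H^2\zeta\lesssim L\varepsilon_0.\qquad\blacksquare$$

### B.6 Proof of Theorem 1

The conclusions of Lemmas 2–4 hold together with probability at least $1-\delta$. Since $r\ge r^F$, Lemma 3 gives

$$V^{\pi^E}-V^{\bar\pi}\le C\sigma\sqrt{L/M}+C\varepsilon_0+V_{r^F}^{\pi^\circ}-V_{r^F}^{\bar\pi}.$$

By Lemma 6,

$$V_{r^F}^{\pi^\circ}-V_{r^F}^{\bar\pi}\le\langle d^\circ-\widetilde d,r^F\rangle+\Phi(\bar\pi)+CL\varepsilon_0.$$

Lemmas 4(b) and 5 bound the first two terms. Altogether,

$$V^{\pi^E}-V^{\bar\pi}\lesssim\sigma\sqrt{L/M}+LH^{3/2}\sqrt S/M+L\varepsilon_0.$$

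Substituting $M=m/128$ and the value of $\zeta$ proves the theorem. ∎

### B.7 Proof of Theorem 2

It suffices to obtain each of the three terms on some instance. The first two constructions widen the four-state example of Rajaraman et al. (2021). The third is a standard two-point argument.

Take a hub, two absorbing sinks $+$ and $-$, and $S-3$ further states. Each further state, at each step $h\le\lfloor H/2\rfloor$, is a *fork*. There are $J=(S-3)\lfloor H/2\rfloor$ forks. At a fork, action 1 leads to $+$ and all other actions lead to $-$.

Choose the initial law and the action-independent transitions of the hub so that each fork is reached with probability $\alpha=1/(8m)$. This is possible because $\alpha J\le1$. Draw the expert's actions $u_j\in\{1,2\}$ at the forks independently and uniformly. This expert is deterministic, so $\sigma=0$. Each fork is absent from the data with probability at least $7/8$.

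**The term $HS/m$.** Give reward one for playing $u_j$ at fork $j$, and zero otherwise. The gap is

$$\alpha\sum_j\big(1-\bar\pi(u_j|j)\big)\in[0,\alpha J].$$

At an unseen fork, $u_j$ is independent of the learner's output. The mean gap is therefore at least $7\alpha J/16$. So the gap is at least $\alpha J/4$ with probability at least $1/4$.

**The term $H^{3/2}\sqrt S/m$.** Give reward one in one of the sinks during the last $\lceil H/2\rceil$ steps. Depending on the sink, the gap is

$$\pm\,\alpha\lceil H/2\rceil\sum_j\big(\mathbb 1\{u_j=1\}-\bar\pi(1|j)\big).$$

By Markov's inequality, $J'\ge J/2$ forks are unseen with probability at least $3/4$. Given the data and the output, the sum is a constant plus a centered $\mathrm{Bin}(J',1/2)$ variable $X$.

The Paley–Zygmund inequality gives $\mathbb P(|X|\ge\sqrt{J'}/4)\ge3/16$. Since $X$ is symmetric, the sum has absolute value at least $\sqrt{J'}/4$ with conditional probability at least $3/32$. Thus, for one of the two rewards, the gap is $\Omega(\alpha H\sqrt J)$ with probability at least $9/256>1/30$.

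In both constructions, some fixed expert attains the probability obtained on average.

**The term $\sigma_0/\sqrt m$.** Start at a single fork. Let $\vartheta\in\{+,-\}$ be unknown, and put $\gamma=1/(8\sqrt m)$. The expert moves to sink $\vartheta$ with probability $1/2+\gamma$. That sink pays $2\sigma_0/(H-1)$ per step, and all other rewards are zero. Then $\sigma\le\sigma_0$.

The two possible laws of the data have Kullback–Leibler divergence at most $18m\gamma^2$. By Pinsker's inequality, their total variation distance is at most $3/8$. So for some $\vartheta$, with probability at least $5/16$, the output policy reaches sink $\vartheta$ with probability at most $1/2$. Its gap is then at least $2\sigma_0\gamma=\sigma_0/(4\sqrt m)$. ∎

## C Proof for Section 6

**Proof of Corollary 1.** The assumptions define an MDP and a Markov expert on $\mathcal Z$. Under any lifted Markov policy, including the expert, the process $(\phi_h(s_h),a_h)_h$ has the trajectory law of the corresponding abstract policy. The algorithm therefore receives exactly the data of the abstract problem.

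By backward induction, the value functions of a lifted policy are the lifts of its abstract value functions. Both $\sigma$ and the imitation gap are thus the same in the two problems, and Theorem 1 applies. ∎
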